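\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\leaf}{\mathrm{leaf}}
\newcommand{\KCal}{\mathcal{K}}
\newcommand{\LCal}{\mathcal{L}}

\title{\bf On the Price of Accelerating\\ Multimarginal Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

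\begin{abstract}
We consider $\eps$-approximate multimarginal optimal transport (MOT) between $m$ distributions on $n$ points. The accelerated Sinkhorn algorithm of Lin, Ho, Cuturi and Jordan improves the dependence on $\eps$ and loses a factor $n^{1/3}$. We ask whether this factor belongs to the method or to the problem. We answer the question for a large number of marginals and for all \emph{oblivious} algorithms: those which, like Sinkhorn, read the cost tensor in an order that does not depend on its entries. First, we prove unconditionally that for $m\ge\eps^{-4}$ a randomized oblivious algorithm with at most $2^{m^{1/8}}$ bits of memory must make
\[
\Omega\left(\min\left\{n^m\eps^{-1},\ n^{m+1/3}(\log m)^{1/3}\eps^{-2/3}\right\}\right)
\]
probes to the tensor, even for uniform marginals and costs in $\{0,1\}$. We then give two oblivious algorithms with polynomial memory which attain the two terms up to a constant factor. For nonuniform marginals the first bound is unchanged and the second loses at most a logarithm. Up to an additive $\poly(m,n,1/\eps)$, the same bounds hold for the number of arithmetic operations, which improves on the bounds $\Otil(m^2n^m\eps^{-1})$ and $\Otil(m^3n^{m+1/3}\eps^{-4/3})$. In this class, therefore, a convergence rate better than $1/\eps$ must be paid for with a power of $n$, and the best possible rate costs exactly $n^{1/3}$.
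\end{abstract}

\section{Introduction}
Multimarginal optimal transport (MOT) asks for the cheapest joint distribution with $m\ge2$ prescribed marginals. For probability vectors $r_1,\dots,r_m$ on $n\ge2$ points and a cost tensor $C$ with entries in $[0,1]$, it is the linear program (LP)
\begin{equation}\label{prob:MOT}
\min_{X\ge0}\ \langle C,X\rangle\quad\text{s.t.}\quad r_k(X)=r_k\ \text{ for all }k\in[m],
\end{equation}
where $r_k(X)$ is the $k$-th marginal of $X$. Free-support Wasserstein barycenters are obtained from this problem~\citep{AC11}, and~\citep{Pass15} surveys its uses in economics and physics.

Lin, Ho, Cuturi and Jordan~\citep{LHCJ22} proved two bounds for solving~\eqref{prob:MOT} to additive accuracy $\eps$. Their multimarginal Sinkhorn algorithm takes $\Otil(m^3n^m\eps^{-2})$ operations, and its accelerated version takes $\Otil(m^3n^{m+1/3}\eps^{-4/3})$. The factor $n^{1/3}$ enters through a Euclidean estimate of the dual solution, so it looks like an artifact of the analysis. This suggests the question studied here.
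\begin{quote}
\emph{Must an algorithm give up linear dependence on $n^m$ in order to converge faster, and if so, how much must it give up?}
\end{quote}
Superlinear lower bounds for unrestricted algorithms are beyond present techniques, so the question needs a class of algorithms. We keep only two features of Sinkhorn: its memory is much smaller than the tensor, and the order in which it reads the tensor does not depend on the entries. An algorithm with the second property is called \emph{oblivious}. Two examples show the scope of the notion.

\begin{example}
Both algorithms of~\citep{LHCJ22} can be run with $O(mn)$ stored numbers. An iteration needs the marginals of a few Gibbs tensors, which are accumulated in sweeps over $C$. The greedy rule and the monotone search depend on the data, but they do not affect which entry is read next. The same holds for Newton and cutting-plane methods that evaluate their dual oracle by a sweep.
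\end{example}

\begin{example}
An algorithm that reads $C$ as a stream is oblivious, whether the order is fixed or reshuffled in every pass. It remains oblivious if it mixes full passes with random minibatches, or visits some parts of the tensor much more often than others. It may store entries and compute with them in any way.
\end{example}

\paragraph{Algorithms for the OT problem.} For $m=2$, the Sinkhorn algorithm takes $\Otil(n^2\eps^{-2})$ operations~\citep{AWR17,DGK18}, and a reduction to packing LPs gives $\Otil(n^2\eps^{-1})$~\citep{BJKS18,Qua19}. An interior-point method with data-dependent access achieves $\Otil(n^2)$~\citep{BLN20}. For the closely related matching problem in streams, $O(1/\eps)$ passes suffice with memory $n^{1+\Omega(1)}$~\citep{BDE17,Ass24}. The best lower bound we know of there is $\Omega(\log(1/\eps))$ passes for near-linear memory~\citep{LNNS26}.

\paragraph{Algorithms for the MOT problem.} Accelerated alternating minimization takes $\Otil(m^3n^{m+1/2}\eps^{-1})$ operations~\citep{TDGU20}. The best bound linear in $n^m$ is $\Otil(m^2n^m\eps^{-1})$, due to Augustino et al.~\citep{Aug26}. They also derive $\Otil(\poly(m)\,n^{m+1/2})$ from the Lee--Sidford interior-point method, with a polynomial of high degree, and they prove a query lower bound $\Omega(n^m/\log^2n)$ for fixed $m$. We know of no earlier lower bound on the number of entries read that exceeds $n^m$.

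The exponent $2/3$ is known from matrix games, where deterministic algorithms need $\widetilde\Theta(\eps^{-2/3})$ matrix-vector products~\citep{KS25,KOS26}. That lower bound does not apply to algorithms that see individual entries. The upper bound does not bound the running time, and its logarithmic factors would be polynomial in $m$ here. Pass lower bounds are known for exact low-dimensional LPs~\citep{AKZ19} and for integral set cover~\citep{AS26}. The latter proof, like ours, embeds pointer chasing by means of random sets.

\paragraph{Contribution:} Define
\begin{equation*}
\Gamma:=\min\left\{\frac1\eps,\ \left(\frac{n\log m}{\eps^2}\right)^{1/3}\right\}.
\end{equation*}
We show that, with many marginals, the tensor has to be read about $\Gamma$ times and that this is enough.
\begin{enumerate}
\item For $m\ge\eps^{-4}$ and every $n\ge2$, an oblivious algorithm with at most $2^{m^{1/8}}$ bits of memory needs $\Omega(n^m\Gamma)$ probes (Theorem~\ref{thm:lower}). No complexity assumption is used, and the algorithm may be randomized.
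\item We give oblivious algorithms with $\poly(m,n,1/\eps)$ memory that make $O(n^m\eps^{-1})$ and $O(n^{m+1/3}\eps^{-2/3}\log(mn/\eps))$ probes for arbitrary marginals (Theorems~\ref{thm:basic} and~\ref{thm:acc}). Their operation counts obey the same bounds up to an additive $\poly(m,n,1/\eps)$. No power of $m$ multiplies $n^m$.
\item For uniform marginals the upper and lower bounds agree up to a constant factor. It follows that a bound $\Otil(n^{m+a}\eps^{-b})$ with $a,b\ge0$ is attainable in this class if and only if $a+b\ge1$ and $b\ge2/3$ (Corollary~\ref{cor:main}).
\end{enumerate}
The two optimal bounds are those of~\citep{LHCJ22} with $\eps^2$ replaced by $\eps$ and with $m^3$ deleted. The results concern large $m$. They do not settle the question for a fixed small number of marginals; see Section~\ref{sec:discussion} and Remark~\ref{rem:poly}.

\paragraph{Organization.} Section~\ref{sec:prelim} sets up the packing form of MOT and the model of computation. The lower bound is in Section~\ref{sec:hardness}. Section~\ref{sec:basic} gives the first algorithm and Section~\ref{sec:acc} accelerates it. Section~\ref{sec:conclusion} lists open questions.

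\paragraph{Notation.} We put $[n]=\{1,\dots,n\}$ and $N=n^m$. An \emph{index} is an element $i=(i_1,\dots,i_m)$ of $[n]^m$. A \emph{point} is a pair $v=(k,j)\in[m]\times[n]$; its mass is $r_v=r_{kj}$, and $v\in i$ means $i_k=j$. For $u\in\mathbb R^{mn}$ we write $u(i)=\sum_{v\in i}u_v$, and for a set $Z$ of indices we write $X(Z)=\sum_{i\in Z}X_i$. Throughout, $\eps\in(0,1/2]$; for a general nonnegative cost, replace $\eps$ by $\eps/\|C\|_\infty$. Constants in $O$, $\Omega$, $\Theta$ and $\poly$ are absolute, and $\Otil$ hides powers of $\log(mn/\eps)$.

\section{Preliminaries}\label{sec:prelim}
We recall the packing form of~\eqref{prob:MOT} and its dual, and then define oblivious algorithms.

\subsection{Linear programming representation}
\begin{definition}
A \emph{plan} is a feasible point of~\eqref{prob:MOT}. It is \emph{$\eps$-approximate} if its cost exceeds the optimal value by at most $\eps$.
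\end{definition}
Let $w_i=1-C_i$. A \emph{packing} is a tensor $X\ge0$ with $r_k(X)\le r_k$ for all $k$. A vector $u$ \emph{covers} the index $i$ if $u(i)\ge w_i$. For $F\subseteq[n]^m$, LP duality gives
\begin{equation}\label{eq:dual}
\begin{split}
\nu(F)&:=\max\{\langle w,X\rangle: X\text{ is a packing supported on }F\}\\
&\phantom{:}=\min\{r^\top u: u\in[0,1]^{mn}\text{ covers every }i\in F\}.
\end{split}
\end{equation}
The restriction $u\le1$ is harmless because $w\le1$. Put $\nu^\star=\nu([n]^m)$. The following reduction is standard~\citep{BJKS18,Qua19,Aug26}.

\begin{lemma}\label{lem:packing}
Every packing $X$ can be completed to a plan of cost at most $1-\langle w,X\rangle$ by adding mass at no more than $mn$ indices. The optimal value of~\eqref{prob:MOT} is $1-\nu^\star$. Rounding $w$ down to multiples of $\zeta$ and $r$ down to multiples of $\zeta/n$ decreases $\nu^\star$ by at most $(m+1)\zeta$.
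\end{lemma}
\begin{proof}
The deficits $r_k-r_k(X)$ all have the same total mass. While it is positive, pick a point with positive deficit in each coordinate and add the smallest of these deficits at the resulting index. Each step removes the deficit of a point. The result is a plan $X'\ge X$, and $\langle C,X'\rangle=1-\langle w,X'\rangle\le1-\langle w,X\rangle$. Plans are packings, so the second claim follows. Finally, let $u$ be an optimal cover for the rounded data $\tilde w,\tilde r$. Any packing for the original data satisfies $\langle w,X\rangle\le\zeta+r^\top u\le\zeta+m\zeta+\tilde r^\top u$.
\end{proof}

\subsection{Oblivious algorithms}
\begin{definition}\label{def:oblivious}
An \emph{oblivious algorithm} with $P$ probes and $S$ bits of memory knows $m,n,\eps$ and the marginals, and draws a random seed. These determine a \emph{schedule} $i^1,\dots,i^P\in[n]^m$ and an initial state in $\{0,1\}^S$. At time $\tau$ the algorithm reads $C_{i^\tau}$, changes its state, and may add a nonnegative tensor to a write-only output. Both actions are arbitrary functions of the known data, the seed, $\tau$, the old state and $C_{i^\tau}$. A numerical answer, if one is required, is determined by the known data, the seed and the last state.
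\end{definition}
The lower bound thus charges nothing for computation, randomness or output. Our algorithms are ordinary programs whose stated memory also includes their seeds and work space, apart from $O(mn)$ registers for the given marginals and their deficits.

\section{Computational Hardness}\label{sec:hardness}
The hard instance hides a zero-cost plan along a path in a large tree. The entries that belong to the path cannot be recognized until the path has been followed up to them, and the remaining zero-cost entries are no substitute for them.

\subsection{Pointer chasing and random permutations}
Take the complete $M$-ary tree of depth $D$. Each internal node independently points to a uniformly random child, and the edge to that child is \emph{marked}. The marked edges lead from a node $v$ to a leaf, denoted $\leaf(v)$. Fix sets of edges $E_1,\dots,E_R$, which may overlap.

\begin{definition}
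An \emph{$S$-bit protocol} starts in a fixed state. In stage $s=1,\dots,R$ it computes a new state in $\{0,1\}^S$ from the old state and the set of marked edges in $E_s$. Its output is a function of the last state.

The \emph{walker} starts at the root. In stage $s$ it follows marked edges as long as they lie in $E_s$ and then, unless it is at a leaf, follows one extra marked edge. It is \emph{slow} if it is not at a leaf after stage $R$.
\end{definition}

The next lemma says that a protocol cannot outrun the walker. It is a variant, for arbitrary sets $E_s$, of the pointer jumping bound of Viola and Wigderson~\citep{VW09}. We borrow their idea of multiplying the number of instances at each stage, together with the device of guessing the memory state in a multi-instance game, as in~\citep{CGLQ20}.

\begin{lemma}\label{lem:pointer}
Let $\chi$ label the leaves so that no label occurs more than $\gamma M$ times among $M$ siblings. For every $S$-bit protocol and every integer $K\ge1$,
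\[
\PP\big(\text{the walker is slow and the output is }\chi(\leaf(\mathrm{root}))\big)\le2^{RS/K}\left(\gamma+\frac{RDK}{M}\right).
\]
\end{lemma}
\begin{proof}
Put $\gamma_j=\gamma+jDK/M$. Let $U$ be a set of nodes with disjoint subtrees, and fix all pointers outside these subtrees. Consider a protocol that runs only the last $j$ stages and outputs one label for each $v\in U$. Say that it \emph{wins} if, for every $v\in U$, the label is $\chi(\leaf(v))$ and a walker started at $v$ is not at a leaf after these $j$ stages. We prove by induction on $j$, for all $U$ and $S$ simultaneously, that
\begin{equation}\label{eq:induction}
\PP(\text{win})\le2^{jS/K}\gamma_j^{|U|}.
\end{equation}
The lemma is the case $j=R$, $U=\{\mathrm{root}\}$. For $j=0$ the outputs are constants. Winning is impossible if $U$ contains a leaf. Otherwise the labels are correct independently, each with probability at most $\gamma$.

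Let $j\ge1$ and $s=R-j+1$. Let $\hat v$ be the node reached from $v$ in stage $s$ before the extra move. Winning requires every $\hat v$ to be internal. Condition on such nodes $\hat v$ and on all pointers outside their subtrees. The pointer $c_v$ of $\hat v$ is now uniform on the set $A_v$ of children whose edges are not in $E_s$. The collection $f$ of pointers strictly below the nodes $\hat v$ is uniform, and all these pointers are independent. The state after stage $s$ does not depend on $c=(c_v)$, so we denote it by $\sigma(f)$.

Let $W(c,f,\sigma)\in\{0,1\}$ indicate a win when the last $j-1$ stages start from state $\sigma$, and let $\alpha=\EE\,W(c,f,\sigma(f))$. For independent copies $c^1,\dots,c^K$ of $c$, Jensen's inequality gives
\[
\alpha^K\le\EE\prod_{l=1}^KW(c^l,f,\sigma(f))\le\sum_{\sigma\in\{0,1\}^S}\EE\prod_{l=1}^KW(c^l,f,\sigma).
\]
Fix $\sigma$ and $c^1,\dots,c^K$, and let $U'=\{c^l_v:v\in U,\ l\in[K]\}$. Run the $K$ copies side by side, with $c^l$ built into copy $l$. This is a $KS$-bit protocol with $j-1$ stages. For each node of $U'$ it outputs the label given by the first copy that points to that node. If the product equals one, this protocol wins on $U'$. By induction, the expectation of the product over $f$ is at most $2^{(j-1)S}\gamma_{j-1}^{|U'|}$.

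Now reveal the $c^l_v$ one at a time. Each multiplies $\gamma_{j-1}^{|U'|}$ by $\gamma_{j-1}$, unless it repeats an earlier value, which has probability at most $K/|A_v|$. Hence
\[
\alpha\le2^{jS/K}\prod_{v\in U}\left(\gamma_{j-1}+\frac K{|A_v|}\right).
\]
It remains to average over the nodes $\hat v$, which are independent. Given that the marked path from $v$ visits an internal node with $d$ child edges outside $E_s$, that node is $\hat v$ with probability at most $d/M$. The path visits at most $D$ internal nodes, so $\EE[\one\{\hat v\text{ internal}\}/|A_v|]\le D/M$. This proves~\eqref{eq:induction}.
\end{proof}

We will show that the walker is slow with the help of the inequality of Carlen, Lieb and Loss for permanents, stated here in probabilistic form.

\begin{proposition}[\citep{CLL06}]\label{prop:CLL}
Let $\pi$ be a uniformly random bijection between two finite sets, and let $g_t$ be nonnegative functions on its range. Then $\EE\prod_tg_t(\pi(t))\le\prod_t\big(\EE\,g_t(\pi(t))^2\big)^{1/2}$.
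\end{proposition}
The same inequality holds for $\pi(t)=(\pi_1(t),\dots,\pi_m(t))$ with independent uniform bijections $\pi_k$. To see this, apply the proposition to $\pi_m$ with the others fixed, and use induction on the functions $(\EE_{\pi_m}g_t^2)^{1/2}$.

\subsection{Main result}
\begin{theorem}\label{thm:lower}
There are constants $c,\eps_0>0$ with the following property. Let $\eps\le\eps_0$, $m\ge\eps^{-4}$ and $n\ge2$, and let all marginals be uniform. Suppose that an oblivious algorithm with $S\le2^{m^{1/8}}$ bits returns an $\eps$-approximate plan with probability at least $2/3$ for every cost tensor with entries in $\{0,1\}$. Then it makes at least $c\,n^m\Gamma$ probes. If $n\le c/\eps$, the same bound holds for estimating the optimal value within $\eps$.
\end{theorem}

We describe the random instance and establish two of its properties before proving the theorem. Since $\eps_0$ is small, both $m$ and $\Gamma\ge\eps^{-2/3}$ may be assumed larger than any given constant.

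\paragraph{Parameters.} Set
\begin{gather*}
L_0=\lfloor\Gamma/100\rfloor,\qquad q=\min\{n,L_0\},\qquad b=\lfloor L_0/q\rfloor,\qquad L=qb,\qquad J=\lfloor n/q\rfloor,\\
D=L-1,\qquad R=\lfloor D/2\rfloor,\qquad M=4^{\lceil m^{1/8}\rceil},\qquad\mu=96\eps L.
\end{gather*}
Then $L_0/2\le L\le L_0$ and $Jq\ge n/2$. If $b\ge2$, then $q=n$ and $J=1$. The two terms of $\Gamma$ are exactly what is needed for
\begin{equation}\label{eq:mu}
\mu\le1\qquad\text{and}\qquad\mu^2b\le\tfrac1{24}\log m.
\end{equation}
The first inequality follows from $L\le1/(100\eps)$, and it implies the second when $b=1$. For $b\ge2$ we have $\mu^2b=96^2\eps^2L^3/n\le96^2\cdot100^{-3}\log m$.

\paragraph{The instance.} For each $k\in[m]$ draw an independent uniform bijection $\pi_k:[nb]\to[n]\times[b]$, and let $x^t_k$ be the first component of $\pi_k(t)$. This defines indices $x^1,\dots,x^{nb}$ that together contain every point exactly $b$ times. Divide them into $J$ \emph{chains} of $L$ consecutive indices and a set of leftover indices, which is empty if $b\ge2$. In each coordinate, a chain uses $q$ points, $b$ times each. Different chains and leftover indices share no point.

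We perform the following construction independently for each chain, renaming its indices $x^1,\dots,x^L$. Let $H_t=\{k\in[m]:k\equiv t\}$, where all congruences are modulo $2$; then $|H_t|\ge m/3$. Take an $M$-ary tree of depth $D$ with random pointers. Give each node $v$ at depth $t\in[D]$ an independent uniform vector $z^v\in\{0,1\}^{H_t}$. Attach to every leaf one \emph{terminal edge}, leading to a dummy node at depth $L$. The root and the dummy nodes have $z^v=0$. An edge $e$ from $v'$ to a node $v$ at depth $t\in[L]$ receives the index $\iota(e)$ defined by
\[
\iota(e)_k=\begin{cases}x_k^{\,t-z_k^{v'}},&k\in H_{t-1},\\[2pt] x_k^{\,t+z_k^{v}},&k\in H_t.\end{cases}
\]
The cost is $0$ at the indices of all marked and terminal edges and at the leftover indices. It is $1$ elsewhere.

The \emph{true path} $e_1,\dots,e_L$ of a chain follows the marked edges from the root and ends with a terminal edge. Put $a^t=\iota(e_t)$. In coordinate $k$, the sequence $(a^t_k)_t$ is obtained from $(x^t_k)_t$ by swapping each of the disjoint pairs of positions
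\begin{equation}\label{eq:pairs}
\{t,t+1\},\qquad t\in[D],\ t\equiv k,
\end{equation}
independently with probability $1/2$. So $(a^t)_t$ has the same law as $(x^t)_t$. Moreover, putting mass $1/(nb)$ on each $a^t$ of each chain and on each leftover index gives a plan. The optimal value is therefore $0$.

The first lemma shows that a chain cannot be served at zero cost without its last index $a^L$.

\begin{lemma}\label{lem:certificate}
Fix a chain, and let $Z$ be the set of indices of its marked and terminal edges other than $e_L$. With probability at least $23/24$, we have $a^L\notin Z$ and every plan $X$ satisfies $X(Z)\le\frac qn(1-8\eps)$.
\end{lemma}
\begin{proof}
Condition on the pointers. We construct a dual vector. If the chain uses the point $(k,j)$, let
\[
y_k(j)=\prod_{t\in[D],\,t\equiv k}\Big(1+\mu\one\{j=a^t_k\}-\mu\one\{j=a^{t+1}_k\}\Big)+\mu\one\{k\equiv0,\ j\ne a^1_k\},
\]
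and otherwise let $y_k(j)=0$. By~\eqref{eq:mu}, $y_k\ge0$. Put $Y_p(i)=|H_p|^{-1}\sum_{k\in H_p}y_k(i_k)$, which depends only on the parity of $p$, and $Y=Y_0+Y_1$. Let
\[
\beta=\mu\,\PP(a^1_k\ne a^2_k)=\mu\,\frac{nb-b}{nb-1},\qquad\text{so that}\qquad48\eps L\le\beta\le1.
\]

\emph{Edges on the true path.} Evaluate the product at $j=a^s_k$. Condition on $\pi_k$ and on the swap of the pair in~\eqref{eq:pairs} that contains $s$, if there is one. The factor of that pair is $1+\mu\one\{a^s_k\ne a^{s+1}_k\}$ when $s$ is its first element, and $1-\mu\one\{a^{s-1}_k\ne a^s_k\}$ when $s$ is its second. The other factors are independent. At most $b$ of them are uniform on $\{1-\mu,1+\mu\}$, and the rest equal $1$. Consequently
\begin{equation}\label{eq:means}
\EE\,Y_p(a^s)=1+\beta\big(\one\{s\equiv p,\ s<L\}-\one\{s\not\equiv p,\ s>1\}+\one\{p\equiv0,\ s>1\}\big),
\end{equation}
and $\EE\,Y(a^s)=2+\beta\one\{s<L\}$. Since $\EE(1\pm\mu)^4\le e^{6\mu^2}$, inequality~\eqref{eq:mu} also gives
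\[
\big(\EE\,y_k(a^s_k)^4\big)^{1/2}\le\big(2e^{3\mu^2b/2}+1\big)^2\le\kappa:=9m^{1/8}.
\]
Different coordinates are independent. By Chebyshev's inequality, the bounds
\begin{equation}\label{eq:typical}
|Y_p(a^s)-\EE\,Y_p(a^s)|\le4\eps,\qquad\frac1{|H_p|}\sum_{k\in H_p}y_k(a^s_k)^2\le2\kappa
\end{equation}
hold for all $s\in[L]$ and both parities, except with probability at most $2L\big(\frac{3\kappa}{16m\eps^2}+\frac3m\big)=O(m^{-1/8})$. Here we used $L\le1/\eps$ and $\eps^{-3}\le m^{3/4}$.

\emph{Edges off the true path.} Condition on the bijections and on the vectors $z^v$ along the true path, and assume~\eqref{eq:typical}. This fixes $Y$. Let $v$ be a node at depth $t\in[D]$ off the true path, and let $e$ be an edge incident to $v$. For $k\in H_t$, the entry $\iota(e)_k$ is chosen from $a^t_k$ and $a^{t+1}_k$ by an independent fair coin. Thus $Y_t(\iota(e))$ has conditional mean $\frac12(Y_t(a^t)+Y_t(a^{t+1}))$. By~\eqref{eq:means} and~\eqref{eq:typical}, this is at least $1+\beta\one\{t\equiv0\}-4\eps$. The squared ranges of the summands add up to at most $4\kappa/|H_t|\le12\kappa/m$. Hoeffding's inequality shows that
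\begin{equation}\label{eq:decoy}
Y_t(\iota(e))\ge1+\beta\one\{t\equiv0\}-8\eps
\end{equation}
fails with probability at most $\exp(-32\eps^2m/(12\kappa))\le\exp(-m^{1/8}/(4\eps))$. There are at most $2M^L\le2\exp(0.03\,m^{1/8}/\eps)$ pairs $(v,e)$. Hence, with probability at least $23/24$, all instances of~\eqref{eq:typical} and~\eqref{eq:decoy} hold. Assume from now on that they do.

\emph{Weak duality.} A marked edge off the true path has both ends off that path, so~\eqref{eq:decoy} applies to both parities. A terminal edge other than $e_L$ satisfies~\eqref{eq:decoy} with $t=L-1$, and it agrees with $a^L$ on $H_L$, where $Y_L(a^L)\ge1+\beta\one\{L\equiv0\}-4\eps$. Together with the estimates for $a^1,\dots,a^{L-1}$, this yields
\[
Y(i)\ge2+\beta-16\eps\qquad\text{for all }i\in Z.
\]
Since $Y(a^L)\le2+8\eps$ and $\beta>24\eps$, we get $a^L\notin Z$. A plan gives mass $1/n$ to every point, and each point of the chain lies in $b$ of the indices $a^s$. Therefore
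\[
\sum_iX_iY(i)=\frac1{nb}\sum_{s=1}^LY(a^s)\le\frac qn\Big(2+\beta+8\eps-\frac\beta L\Big)\le\frac qn(2+\beta-40\eps).
\]
The left side is at least $(2+\beta-16\eps)X(Z)$, and $2+\beta-16\eps\le3$. The lemma follows.
\end{proof}

The second lemma shows that no schedule meets many indices of the true path in the right order.

\begin{lemma}\label{lem:slow}
Fix a chain and deterministic sets $I_1,\dots,I_R\subseteq[n]^m$, each of size at most $N/256$. Let $E_s$ consist of the nonterminal edges $e$ with $\iota(e)\in I_s$. Then the walker is slow with probability at least $1-2^{-D}$.
\end{lemma}
\begin{proof}
Suppose that the walker reaches a leaf. Let $G\subseteq[D]$ be the set of those $t$ for which $e_t$ was an extra move, so that $|G|\le R\le D/2$. Every other edge $e_t$, $t\in[D]$, was crossed in stage $s(t)=1+|G\cap[t]|$, and hence $a^t\in I_{s(t)}$. For a fixed $G$, the product form of Proposition~\ref{prop:CLL} bounds the probability of all these memberships by $16^{-(D-|G|)}\le4^{-D}$. There are at most $2^D$ sets $G$.
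\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $R\lfloor N/256\rfloor=\Omega(n^m\Gamma)$, it suffices to exclude algorithms with at most that many probes. Fix a seed for which such an algorithm succeeds on the random instance with probability at least $2/3$. Cut its schedule into $R$ consecutive segments of length at most $N/256$, and let $I_s$ be the set of indices read in segment $s$.

Call a chain \emph{good} if the conclusion of Lemma~\ref{lem:certificate} holds and its walker is slow. Each chain is good with probability at least $11/12$. By Markov's inequality, at least $J/2$ chains are good with probability at least $5/6$. So with probability at least $1/2$ this happens and the output $X$ is a plan of cost at most $\eps$.

A plan puts mass at most $q/n$ on the indices of the edges of any one chain, and at most $1/n$ on a leftover index. These bounds sum to one. On the event just described,
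\[
1-\eps\le X(\{i:C_i=0\})\le1-\sum_{\text{good chains}}\Big(\frac{8\eps q}n-X_{a^L}\Big).
\]
Thus the sum of $\frac nqX_{a^L}$ over the good chains is at least $4\eps J-\eps n/q\ge2\eps J$. Taking expectations, we find one chain for which
\begin{equation}\label{eq:mass}
\EE\Big[\frac nq\,X_{a^L}\,\one\{X\text{ is a plan and the chain is good}\}\Big]\ge\eps.
\end{equation}
Fix all randomness other than the pointers of this chain so that~\eqref{eq:mass} remains true.

The entries read in segment $s$ are now determined by the marked edges in $E_s$, so an $S$-bit protocol can simulate the algorithm. Let $\chi$ label each leaf by its rank among its siblings. Choose $s\in[R]$ uniformly, and let $X^s$ be the tensor written during segment $s$. In stage $s$, let the protocol select each index $i$ of a terminal edge of the chain with probability $\frac nqX^s_i$. These numbers sum to at most one whenever $X$ is a plan; otherwise, and with any remaining probability, the choice is arbitrary. The protocol stores the label of a leaf whose terminal edge has the selected index, and outputs it at the end. It uses $S'=S+\log_2M$ bits.

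On a good chain, $a^L$ belongs to only one terminal edge. By~\eqref{eq:mass}, with probability at least $\eps/R$ the walker is slow and the output is $\chi(\leaf(\mathrm{root}))$. Fix the auxiliary randomness so that this persists. Lemma~\ref{lem:pointer} with $\gamma=1/M$ and $K=RS'$ gives
\[
\frac\eps R\le\frac{2(1+R^2DS')}M.
\]
This is false for large $m$, because $R,D,1/\eps\le m$, $S'=O(2^{m^{1/8}})$ and $M\ge4^{m^{1/8}}$.

Finally, suppose that $n\le c/\eps$ with $c\le10^{-3}$. Then $n\le L_0$, so $q=n$, there is one chain, and there are no leftover indices. Modify the instance by giving zero cost to a terminal edge only if its leaf has even rank. If the true leaf has even rank, the optimal value is $0$. If it has odd rank and the chain is good, all zero-cost indices lie in $Z$ and the value is at least $8\eps$. An estimate within $\eps$ therefore yields a protocol such that, with probability at least $2/3-1/12=7/12$, the walker is slow and the output is the parity of the rank. Fix everything but the pointers and apply Lemma~\ref{lem:pointer} with $\gamma=1/2$ and $K=10RS'$. It bounds this probability by $2^{1/10}(1/2+o(1))<7/12$, a contradiction.
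\end{proof}

\subsection{Discussion}\label{sec:discussion}
Three comments clarify what the theorem does and does not say.

First, with costs in $\{0,1\}$ and uniform marginals, $n\nu^\star$ is the fractional matching number of an $m$-partite hypergraph. Taking $n=\lfloor c/\eps\rfloor$, we see that a $(1-\eps)$-approximation of this number requires $\Omega(1/\eps)$ streaming passes with polynomial memory, even if the edges are reshuffled before every pass. The same then holds for general packing LPs.

Second, some assumption on $m$ is necessary. For $n=2$, the ellipsoid method applied to~\eqref{eq:dual} needs only $\poly(m,\log(1/\eps))$ sweeps, so the conclusion fails unless $m$ is at least a power of $1/\eps$. We have not optimized the exponents $4$ and $1/8$. The theorem does not exclude faster rates in $\eps$ accompanied by a factor $\poly(m)$, and it says nothing about fixed $m$.

Third, Lemma~\ref{lem:slow} uses obliviousness in an essential way. Algorithms that choose the next entry according to the values already seen are not covered.

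\section{Pilot Sampling Algorithm}\label{sec:basic}
We now attain the first term of $\Gamma$. The method is Clarkson's~\citep{Cla95}: solve the dual on a random sample, collect the few constraints that are violated, and repeat. For matchings it is known that $O(1/\eps)$ rounds of this kind give an $\eps$-approximation~\citep{BDE17,Ass24}. Here the sample is far too large to store. We regenerate it from a short seed, and make it just sparse enough that solving an LP on it costs no more than one sweep of the tensor.

\subsection{Algorithmic procedure}
Put $\zeta=1/\lceil12m/\eps\rceil$. In this section and the next, $w$ and $r$ denote the data rounded as in Lemma~\ref{lem:packing}, with entries of $w$ rounded when they are read. This lowers $\nu^\star$ by at most $\eps/2$ and leaves uniform marginals unchanged. For a set $F$ of indices and $\lambda\in[0,1]$, define
\[
\KCal(F,\lambda)=\{u\in[0,1]^{mn}:\ r^\top u\le\lambda,\ u\text{ covers every }i\in F\}.
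\]
By~\eqref{eq:dual}, this polytope is empty exactly when $\nu(F)>\lambda$. Algorithm~\ref{alg:test} compares $\nu^\star$ with $\lambda$, and Algorithm~\ref{alg:main} searches over $\lambda$. Both use the \emph{pilot list} $\LCal$ of Lemma~\ref{lem:pilot}. Its parameters are $B=\lceil mn\log_2(1+1/\zeta)\rceil+2$ and an integer $Q$ fixed below.

\begin{algorithm}[!t]\small
\caption{\textsc{Test}$(\lambda,T)$}\label{alg:test}
\begin{algorithmic}
\STATE \textbf{Initialization:} $W=\emptyset$.
\FOR{$t=1$ to $T+1$}
\STATE \textbf{Step 1.} Find $u^t\in\KCal_t:=\KCal(\LCal\cup W,\lambda)$. If $\KCal_t=\emptyset$, return a set $F'$ with $\nu(F')>\lambda$.
\STATE \textbf{Step 2.} Round $u^t$ up to multiples of $\zeta$, obtaining $\bar u^t$.
\STATE \textbf{Step 3.} Sweep the tensor and add $V_t=\{i:\bar u^t(i)<w_i\}$ to $W$, with the weights. Abort if $|V_t|>4BQ$.
\ENDFOR
\STATE \textbf{Output:} \textsc{low}.
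\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!t]\small
\caption{Approximating MOT by Algorithm~\ref{alg:test}}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} a function $T(\cdot)$. Draw the seed of $\LCal$ and set $\ell=0$, $\Delta=1$, $F=\emptyset$.
\WHILE{$\Delta>\eps/2$}
\STATE \textbf{Step 1.} Run \textsc{Test}$(\ell+\Delta/3,T(\Delta))$. If it returns a set $F'$, put $F=F'$ and $\ell=\ell+\Delta/3$.
\STATE \textbf{Step 2.} Put $\Delta=2\Delta/3$.
\ENDWHILE
\STATE \textbf{Output:} an optimal packing on $F$, completed to the original marginals by Lemma~\ref{lem:packing}.
\end{algorithmic}
\end{algorithm}

\paragraph{Comments on algorithmic scheme.} Step 1 of Algorithm~\ref{alg:test} uses the ellipsoid method in the following form.

\begin{proposition}[{\citep[Theorem~6.4.9]{GLS88}}]\label{prop:GLS}
Consider finitely many rational inequalities in $d$ variables and a rational linear objective, each of encoding length at most $\phi$. Suppose that an oracle, given a rational vector, returns a violated inequality or reports that there is none. Then a deterministic algorithm solves the LP, or reports that it is infeasible or unbounded, with $\poly(d,\phi)$ oracle calls and bit operations.
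\end{proposition}
If the LP is infeasible, the inequalities returned by the oracle are already infeasible, since the same run is valid for that subsystem. This provides a set $F'$ of polynomial size, which we store with its weights. One oracle call scans $\LCal$, the stored set $W$ and the remaining explicit constraints.

\paragraph{Comments on arithmetic operations per iteration.} The rounded data and the thresholds $\lambda$ have $O(\log(mn/\eps))$ bits. So the number of oracle calls in Step 1, and the cost of generating, reading and testing one element of $\LCal$, are bounded by polynomials in $m,n,1/\eps$. Neither polynomial depends on the length of $\LCal$. Let $Q\ge2$ be an integer polynomial bound on their product. Step 1 then spends at most $Q$ operations per element of $\LCal$.

If $N\le BQ$, we simply read the tensor once, store it and solve the LP. We therefore assume $N>BQ$. Step 3 traverses $[n]^m$ in depth-first order and keeps the partial sums of $\bar u^t$. This takes $n+n^2+\dots+n^m\le2N$ additions.

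\subsection{Technical lemmas}
The first lemma supplies a short list that controls the number of violated constraints.

\begin{lemma}\label{lem:pilot}
There is a random list $\LCal$ of length at most $2N/Q$, independent of $C$, that is generated from a seed of polynomial length in polynomial time per element. With probability at least $3/4$, every vector in $\{0,\zeta,\dots,1\}^{mn}$ that covers $\LCal$ covers all but at most $4BQ$ indices.
\end{lemma}
\begin{proof}
Identify $[n]^m$ with a subset of a field $\mathbb F$ of characteristic two, where $N\le|\mathbb F|<2N$. Fix $d=\lceil N/(BQ)\rceil$ distinct field elements and apply a uniformly random affine map to them. The images are uniform and pairwise independent. By Chebyshev's inequality, they miss a given set of more than $4BQ$ indices with probability at most $|\mathbb F|/(4BQd)\le1/2$. Let $\LCal$ consist of $B$ independent such samples; elements outside $[n]^m$ count towards the length but are skipped. Then $\LCal$ misses the given set with probability at most $2^{-B}$. Take a union bound over the uncovered sets of the $(1+1/\zeta)^{mn}\le2^{B-2}$ vectors.
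\end{proof}

Each $\bar u^t$ covers $\LCal$, so on this event no call of Algorithm~\ref{alg:test} aborts. The second lemma bounds the error of the answer \textsc{low}.

\begin{lemma}\label{lem:gap}
Suppose that Algorithm~\ref{alg:test} returns \textsc{low}, and let $X$ be an optimal packing. The sets $V_1,\dots,V_T$ are disjoint from each other and from $\LCal$, the vector $u^{t+1}$ covers $V_t$, and
\begin{equation}\label{eq:gap}
\nu^\star\le\lambda+m\zeta+\sum_{i\in V_t}X_i\big(w_i-u^t(i)\big)\qquad\text{for every }t\in[T].
\end{equation}
In particular, $\nu^\star\le\lambda+m\zeta+1/T$.
\end{lemma}
\begin{proof}
Every iterate covers $\LCal$ and all previously collected sets, which gives the first claims. Next,
\[
\langle w,X\rangle\le\sum_iX_i\bar u^t(i)+\sum_{i\in V_t}X_i\big(w_i-\bar u^t(i)\big).
\]
The first sum is at most $r^\top\bar u^t\le\lambda+m\zeta$, and $\bar u^t\ge u^t$. This proves~\eqref{eq:gap}. By disjointness, some $t$ has $X(V_t)\le1/T$.
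\end{proof}

\subsection{Main results}
\begin{theorem}\label{thm:basic}
With $T(\Delta)=\lceil6/\Delta\rceil$, Algorithm~\ref{alg:main} returns an $\eps$-approximate plan with probability at least $3/4$. It is oblivious, uses $\poly(m,n,1/\eps)$ bits of memory, makes $O(n^m/\eps)$ probes and performs
\[
O\left(\frac{n^m}\eps\right)+\poly(m,n,1/\eps)
\]
arithmetic operations.
\end{theorem}
\begin{proof}
Assume the event of Lemma~\ref{lem:pilot}. Inside the loop we have $m\zeta\le\eps/12\le\Delta/6$. By Lemma~\ref{lem:gap}, the answer \textsc{low} implies
\begin{equation}\label{eq:low}
\nu^\star\le\lambda+\Delta/3.
\end{equation}
Both possible answers therefore preserve the invariant $\ell\le\nu(F)\le\nu^\star\le\ell+\Delta\le1$. At the end, $\nu(F)\ge\nu^\star-\eps/2$. By Lemma~\ref{lem:packing}, the output is $\eps$-approximate for the original data.

One iteration of Algorithm~\ref{alg:test} spends at most $Q|\LCal|=O(N)$ operations on the list and $O(N)$ on the sweep. Its other work is polynomial and makes no probes. The values of $\Delta$ decrease geometrically, so there are $\sum_\Delta(T(\Delta)+1)=O(1/\eps)$ iterations. The memory holds the seed, the work space of Proposition~\ref{prop:GLS}, and the sets $F$ and $W$, all of polynomial size.

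Finally, pad every Step 1 of Algorithm~\ref{alg:test} with idle scans of $\LCal$ up to the maximal number of oracle calls, and continue with idle probes after an early return or an abort. The bounds are unchanged, and the schedule no longer depends on $C$.
\end{proof}

\begin{remark}\label{rem:poly}
The additive term has a fixed degree. It is negligible once $n^m$ exceeds a fixed power of $mn/\eps$, and Theorem~\ref{thm:basic} then removes the factor $m^2$ and all logarithms from the bound of~\citep{Aug26}. For small $m$, such as $m=3$, the additive term dominates and we claim no gain in running time.
\end{remark}

\section{Accelerating the Pilot Sampling Algorithm}\label{sec:acc}
Lemma~\ref{lem:gap} bounded each deficit $w_i-u^t(i)$ by one. But $u^{t+1}$ covers $V_t$, so the deficits are small whenever consecutive iterates are close. We enforce this by entropic regularization, applied to the $mn$ dual variables instead of the $n^m$ primal ones. The range of the regularizer is then $O(\log m)$ instead of $m\log n$.

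\subsection{Algorithmic procedure}
The accelerated algorithm is Algorithm~\ref{alg:main} with two changes.

\paragraph{Choice of the iterate.} Let $\Psi(u)=\sum_vr_vu_v\log u_v$. In Step 1 of Algorithm~\ref{alg:test} we require
\begin{equation}\label{eq:entropy}
\Psi(u^t)\le\min_{u\in\KCal_t}\Psi(u)+1/T.
\end{equation}
To achieve this, approximate $x\log x$ on $[0,1]$ within $1/(2mT)$ by a maximum of $\poly(m,T)$ affine functions with short rational coefficients. With one more variable per point, the minimization becomes an LP to which Proposition~\ref{prop:GLS} applies. The values of $T$ used below are bounded by a polynomial in $m,n,1/\eps$ independently of $Q$, so $Q$ can be fixed as before.

\paragraph{Light points.} This change is made only for nonuniform marginals. Let $\Lambda$ consist of $h=\min\{mn,\lceil8n\log Q\rceil\}$ points of smallest mass. Call an index \emph{rare} if it contains fewer than $h/(2n)$ points of $\Lambda$, and append all rare indices to $\LCal$.

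A uniformly random index contains $h/n$ points of $\Lambda$ on average. If $h=mn$, no index is rare. Otherwise the Chernoff bound shows that at most $Ne^{-h/(8n)}\le N/Q$ indices are rare. They can be listed by depth-first search in polynomial time each. Indeed, a prefix extends to a rare index exactly when its number of points in $\Lambda$, plus the number of remaining coordinates lying wholly in $\Lambda$, is below $h/(2n)$. The list still does not depend on $C$.

We put $\omega=\sqrt n$ for uniform marginals and $\omega=\sqrt{2n}+h/\sqrt n$ otherwise, and we let $\Phi=4(\log m+3)$.

\subsection{Technical lemmas}
In both lemmas we assume that the modified Algorithm~\ref{alg:test} returns \textsc{low}. We measure the movement of the iterates by
\[
d_{t,v}=\Big|\sqrt{u^{t+1}_v}-\sqrt{u^t_v}\Big|,\qquad\rho_t=\sum_vr_vd_{t,v}^2.
\]
The first lemma is an approximate form of the Pythagorean inequality for entropic projections~\citep{Csi75}.

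\begin{lemma}\label{lem:movement}
We have $\sum_{t=1}^T\rho_t\le\Phi$.
\end{lemma}
\begin{proof}
Let $\psi(x)=x\log x$. Between two distinct numbers $x,y\ge0$ we have $\psi''\ge1/\max\{x,y\}$. Hence
\[
\psi(x)+\psi(y)-2\psi\Big(\frac{x+y}2\Big)\ge\frac{(x-y)^2}{4\max\{x,y\}}\ge\frac14\big(\sqrt x-\sqrt y\big)^2.
\]
Since $\KCal_{t+1}\subseteq\KCal_t$, the midpoint of $u^t$ and $u^{t+1}$ lies in $\KCal_t$. By~\eqref{eq:entropy},
\[
\frac{\rho_t}4\le\Psi(u^t)+\Psi(u^{t+1})-2\Psi\Big(\frac{u^t+u^{t+1}}2\Big)\le\Psi(u^{t+1})-\Psi(u^t)+\frac2T.
\]
On $[0,1]$ we have $-x\log m-1/m\le\psi(x)\le0$. Since $r^\top u^t\le1$ and $\sum_vr_v\le m$, it follows that $-\log m-1\le\Psi(u^t)\le0$. Summing over $t$ proves the claim.
\end{proof}

The second lemma replaces the rate $1/T$ of Lemma~\ref{lem:gap} by $T^{-3/2}$.

\begin{lemma}\label{lem:fast}
We have $\nu^\star\le\lambda+m\zeta+6\,\omega\sqrt\Phi\,T^{-3/2}$.
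\end{lemma}
\begin{proof}
Let $X$ be an optimal packing, and let $V$ be the set of indices in $V_1\cup\dots\cup V_T$ with $X_i>0$. By~\eqref{eq:gap}, we may assume $V\ne\emptyset$. For $i\in V_t$ we have $u^t(i)<w_i\le\min\{1,u^{t+1}(i)\}$. The triangle inequality in $\ell_2$ gives
\begin{equation}\label{eq:deficit}
w_i-u^t(i)\le2\Big(\sqrt{u^{t+1}(i)}-\sqrt{u^t(i)}\Big)\le2\Big(\sum_{v\in i}d_{t,v}^2\Big)^{1/2}.
\end{equation}
We claim that there is a function $g\ge0$ on $V$, independent of $t$, such that
\begin{equation}\label{eq:g}
\Big(\sum_{v\in i}d_{t,v}^2\Big)^{1/2}\le g(i)\sqrt{\rho_t}\quad\text{for }i\in V,\qquad\qquad\sum_{i\in V}X_ig(i)\le\omega.
\end{equation}
Granting this, we finish as follows. By Lemma~\ref{lem:movement}, at least $T/2$ values of $t$ satisfy $\rho_t\le2\Phi/T$. Average~\eqref{eq:gap} over these values. By~\eqref{eq:deficit}, \eqref{eq:g} and the disjointness of the sets $V_t$,
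\[
\nu^\star-\lambda-m\zeta\le\frac2T\cdot2\sqrt{\frac{2\Phi}T}\cdot\omega\le6\,\omega\sqrt\Phi\,T^{-3/2}.
\]

\emph{Proof of~\eqref{eq:g}.} For uniform marginals take $g=\sqrt n$. In general, let $\theta=\max_{v\in\Lambda}r_v$. An index in $V$ is not in $\LCal$, so it is not rare, and all its points have positive mass. In particular $\theta>0$. Define
\[
g(i)=\theta^{-1/2}+\sum_{v\in i,\ v\in\Lambda}r_v^{-1/2}.
\]
The first inequality in~\eqref{eq:g} holds because $\sum_{v\notin\Lambda}d_{t,v}^2\le\rho_t/\theta$ and $d_{t,v}^2\le\rho_t/r_v$. Counting the points of $\Lambda$ in the indices of $V$ gives $X(V)\,h/(2n)\le\sum_{v\in\Lambda}r_v\le h\theta$. Thus $X(V)\le\min\{1,2n\theta\}\le\sqrt{2n\theta}$. The points of $\Lambda$ have average mass at most $1/n$, so
\[
\sum_{i\in V}X_ig(i)\le\frac{X(V)}{\sqrt\theta}+\sum_{v\in\Lambda}\sqrt{r_v}\le\sqrt{2n}+\frac h{\sqrt n}=\omega.\qedhere
\]
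\end{proof}

\subsection{Main results}
\begin{theorem}\label{thm:acc}
With $T(\Delta)=\lceil(36\,\omega\sqrt\Phi/\Delta)^{2/3}\rceil$, the accelerated algorithm returns an $\eps$-approximate plan with probability at least $3/4$. It is oblivious and uses $\poly(m,n,1/\eps)$ bits of memory. The number of probes is
\[
O\left(\frac{n^{m+1/3}(\log m)^{1/3}}{\eps^{2/3}}\right)\ \text{ for uniform marginals,}\qquad O\left(\frac{n^{m+1/3}\log(mn/\eps)}{\eps^{2/3}}\right)\ \text{ in general.}
\]
The number of arithmetic operations obeys the same bounds up to an additive $\poly(m,n,1/\eps)$.
\end{theorem}
\begin{proof}
The last term in Lemma~\ref{lem:fast} is at most $\Delta/6$, so~\eqref{eq:low} holds. The list has length at most $3N/Q$. The proof of Theorem~\ref{thm:basic} therefore applies, and the number of iterations is
\[
\sum_\Delta(T(\Delta)+1)=O\big((\omega^2\Phi/\eps^2)^{1/3}\big).
\]
Here $\Phi=O(\log m)$. We have $\omega^2=n$ for uniform marginals, and $\omega^2=O(n\log^2Q)=O(n\log^2(mn/\eps))$ in general.
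\end{proof}

The three theorems together answer the question of the introduction.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item There is a constant $c'$ such that the following holds for $\eps\le\eps_0$, $m\ge\eps^{-4}$ and $(mn)^{c'}\le S\le2^{m^{1/8}}$. For uniform marginals, the least number of probes with which an oblivious algorithm with $S$ bits finds an $\eps$-approximate plan with probability at least $2/3$ is $\Theta(n^m\Gamma)$.
\item Let $a,b\ge0$. There is an oblivious algorithm with $\poly(m,n,1/\eps)$ memory that finds an $\eps$-approximate plan for every MOT instance with $\Otil(n^{m+a}\eps^{-b})$ probes and probability at least $2/3$ if and only if $a+b\ge1$ and $b\ge2/3$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first part follows from Theorem~\ref{thm:lower} and the better of Theorems~\ref{thm:basic} and~\ref{thm:acc}. For the second, apply Theorem~\ref{thm:lower} with $m=\lceil\eps^{-4}\rceil$ and let $\eps\to0$. The choice $n=2$ forces $b\ge2/3$, and $n=\lceil1/\eps\rceil$ forces $a+b\ge1$. Conversely, Theorem~\ref{thm:basic} suffices if $b\ge1$. If $2/3\le b<1$, the geometric mean with weights $3b-2$ and $3-3b$ gives $\min\{\eps^{-1},n^{1/3}\eps^{-2/3}\}\le n^{1-b}\eps^{-b}\le n^a\eps^{-b}$.
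\end{proof}

\begin{remark}
The two bounds of~\citep{LHCJ22} cross near $n=\eps^{-2}$. The optimal bounds cross at $n=1/(\eps\log m)$. Above this support size, in the setting of the first part of Corollary~\ref{cor:main}, no form of acceleration improves on Theorem~\ref{thm:basic} by more than a constant factor.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For many uniform marginals, we have determined up to a constant factor how often an oblivious algorithm with limited memory must read the cost tensor. Linear dependence on $n^m$ allows the rate $\eps^{-1}$ and nothing better. Every further gain in the exponent of $1/\eps$ costs the same amount in the exponent of $n$, and the exchange ends at $n^{m+1/3}\eps^{-2/3}$.

Several questions remain. The first is whether a lower bound polynomial in $1/\eps$ holds for a fixed number of marginals; Lemma~\ref{lem:certificate} relies on concentration over many coordinates. The second is whether the upper bounds can be attained deterministically, or with full sweeps alone, since our algorithms scan the pilot list far more often than the rest of the tensor. The third is practical. We used the ellipsoid method for the inner problem and have run no experiments. A scaling method in its place might reduce the additive term enough for the approach to be useful at moderate $m$.

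\end{document}
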